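# The Exact Price of Full Adaptivity in Privacy Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much privacy is lost when exact composition is applied to many small queries whose privacy parameters are chosen adaptively. If the accountant enforces the $(\varepsilon,\delta)$ guarantee of a Gaussian mechanism with parameter $\mu$, the true worst-case parameter is $\mu+\frac{\sqrt{2\pi}}{24}(\theta_+-\theta_-)$ up to lower-order terms. Here $[\theta_-,\theta_+]$ is the range of the skew of the available privacy losses. The constant depends on neither $\varepsilon$ nor $\delta$. For $T$ steps of DP-SGD, adapting the noise and the sampling rate therefore costs $\Theta(\sqrt T)$ steps, and we find the leading constant. A Rényi filter at a single order attains this optimum, so its usual conversion loss is unnecessary. The proofs rest on an exact Laplace transform expression for fully adaptive composition. This expression also gives a non-asymptotic filter with explicit constants for queries of any size.

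## 1 Introduction

Differential privacy (DP) owes much of its usefulness to composition. When the privacy profile of every step is fixed in advance, the composed profile is known exactly and can be evaluated numerically [9, 22]. Chourasia, Javaid and Sikdar [6] describe this calculus through the Laplace transform, which maps privacy profiles to Rényi divergences and composition to multiplication. They point out two difficulties. Privacy losses cannot simply be convolved once they are dependent, and a bound on Rényi divergences of real order does not convert back to a tight profile.

Both difficulties arise in *fully adaptive* composition, where the analyst chooses each step's privacy parameters after seeing the earlier outputs. Examples are DP-SGD [1] with adaptive noise or batch sizes, and individual accounting [8]. A *privacy filter* [17] decides when such an interaction must stop. The *natural filter* runs an exact accountant on the realized queries, and it is invalid even for subsampled Gaussian mechanisms [15, 19]. The *Rényi filter* [8] is valid, but even the optimal black-box conversion of its guarantee [16] leaves a gap that does not vanish as the steps become small.

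In this paper, we find out how much of that gap is caused by adaptivity. Let $L$ be the privacy loss of a query and call $\theta=\mathbb E L^3/\mathbb E L^2$ its *skew*. Suppose that the available queries have size at most $s$, and that their skews range from $\theta_-$ to $\theta_+$. If the natural filter enforces the $(\varepsilon,\delta)$ guarantee of a Gaussian mechanism with parameter $\mu$, then the worst analyst attains the $\delta$ of a Gaussian mechanism with parameter

$$\mu+\frac{\sqrt{2\pi}}{24}\,(\theta_+-\theta_-)+o(s). \tag{1}$$

Our findings are as follows.

1. We express the difference between a fully adaptive composition and a Gaussian mechanism as an exact sum over the rounds (Theorem 3.2). This gives a filter that tracks two numbers and has a closed-form guarantee at every $\varepsilon$ (Theorem 3.3). In a standard DP-SGD configuration it certifies $\varepsilon=6.43$, where the Rényi filter with the usual conversion certifies $6.71$.

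2. We prove (1), with matching upper and lower bounds and for any number of rounds (Theorem 4.1). The result is uniform in the privacy parameters. For $\varepsilon$ of constant order, it applies once $(\mu/s)^2\gg\log^2(1/\delta)$.

3. We show that the Rényi filter at one suitable order also obeys (1). Up to a change of $o(s)$ in $\mu$, it accepts the same sequences as the natural filter. No filter that accepts these sequences has a better guarantee.

4. We identify asymmetry as the only source of a first-order price (Corollary 5.1). For $T$ steps of DP-SGD with noise multiplier at least $\sigma$, the price is $\big(\frac{\sqrt{2\pi}}{12}+o(1)\big)(\chi+3)\sqrt{\chi T}$ steps, where $\chi=e^{1/\sigma^2}-1$ (Theorem 5.2).

**Related work:** Filters were introduced by Rogers et al. [17]. Full adaptivity is free for Rényi DP [8] and for Gaussian DP [13, 18], and filters can match advanced composition [20]. Gaussian DP [7] cannot express amplification by subsampling, so its filter does not help with DP-SGD.

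Two papers are closest to ours. Regehr et al. [15] characterize when natural filters are free. For symmetric queries, they bound the loss by a factor logarithmic in the number of rounds. They also construct an asymptotically free filter for pure DP queries, and they expect that such filters exist for private machine learning. Tran et al. [19] prove a fully adaptive central limit theorem. For DP-SGD at sampling rate $p$, it gives an approximate Gaussian guarantee with additive error $O(\sqrt p)$ and an unspecified constant. They leave realistic sampling rates as an open challenge. We obtain the true order $p$ with its constant, and our explicit filter is valid at every sampling rate.

Our methods have classical sources. We combine Lindeberg's replacement method for martingales [4] with exponential tilting [10]. Saddle-point and Edgeworth accountants [2, 21] use related expansions when the privacy parameters are fixed. The quantity $d_A$ below is a weighted form of Zolotarev's metric of order three [23]. Self-similar test functions, such as the one in Lemma 4.3, are familiar from the study of controlled martingales [3].

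**Paper structure:** Section 2 fixes notation. Section 3 derives the exact expression and the explicit filter. Section 4 proves (1), and Section 5 applies it to pure DP and to subsampling. Routine estimates are deferred to the appendix.

## 2 Preliminaries

We write $\varphi_\tau$ for the density of $\mathcal N(0,\tau)$ and $\overline\Phi$ for the standard normal tail. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute unless we say otherwise.

### 2.1 Background on Differential Privacy

**Definition 2.1 (Queries and profiles).** A *query* is an ordered pair $A=(P,Q)$ of mutually absolutely continuous distributions whose privacy loss $L=\log(dP/dQ)$ satisfies $\mathbb E_Qe^{aL}<\infty$ for all real $a$. It is *trivial* if $P=Q$. Its *privacy profile* is
$$\delta_A(x)=\mathbb E_P\big[(1-e^{x-L})_+\big]=\mathbb E_Q\big[(e^L-e^x)_+\big],\qquad x\in\mathbb R .$$

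**Definition 2.2 (Rényi cost).** For an order $q>1$, put
$$k=\tfrac12q(q-1),\qquad m=q-\tfrac12 .$$
The *cost* of $A$ is
$$v_A=v_A(q)=\tfrac1k\log\mathbb E_Qe^{qL}=\tfrac2q\,\mathrm R_q(P\Vert Q),$$
where $\mathrm R_q$ is the Rényi divergence. We write $\dot v_A$ for the derivative of the cost in $q$.

The Gaussian query $G_v=(\mathcal N(\sqrt v,1),\mathcal N(0,1))$ has cost $v$ at every order. Its profile is
$$g_v(x)=\overline\Phi\Big(\frac{x}{\sqrt v}-\frac{\sqrt v}2\Big)-e^x\,\overline\Phi\Big(\frac{x}{\sqrt v}+\frac{\sqrt v}2\Big),\qquad g_0(x)=(1-e^x)_+ .$$
Differentiating and completing the square gives
$$2\,\partial_vg_v(x)=g_v''(x)-g_v'(x)=\varphi_v(x-v/2)=e^{kv-(q-1)x}\,\varphi_v(x-mv). \tag{2}$$

For $\varepsilon>0$, the map $u\mapsto g_{u^2}(\varepsilon)$ increases from $0$ to $1$, with derivative $\varphi_1(\varepsilon/u-u/2)$. The *Gaussian parameter at $\varepsilon$* of a profile $\delta(\cdot)$ is the number $u\ge 0$ for which $g_{u^2}(\varepsilon)=\delta(\varepsilon)$.

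### 2.2 Background on Privacy Filters

**Definition 2.3 (Fully adaptive interaction).** An *interaction* $\mathcal I$ has a finite but arbitrary number $n$ of rounds. In round $t$, the analyst chooses a query $A_t=(P_t,Q_t)$ as a function of the earlier outputs and of its own randomness. The output is drawn from $P_t$ under the first dataset and from $Q_t$ under the second.

We write $L_t$ for the realized loss in round $t$, $S_t=L_1+\dots+L_t$ and $v_t=v_{A_t}$. Note that $v_t$ is known before the output of round $t$ is drawn. The profile of the transcript is
$$\delta_{\mathcal I}(\varepsilon)=\mathbb E_P\,g_0(\varepsilon-S_n).$$
Appending rounds cannot decrease it.

A *filter* accepts or rejects $A_t$ on the basis of $A_1,\dots,A_t$. A rejected query and all later ones are replaced by trivial queries.

- The *natural filter* with budget $(\varepsilon,\delta)$ accepts while the product pair satisfies $\delta_{A_1\times\dots\times A_t}(\varepsilon)\le\delta$.
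- The *Rényi filter* of order $q$ with budget $\mu^2$ accepts while $v_1+\dots+v_t\le\mu^2$.

**Remark 2.1.** A mechanism that is dominated by a query is a post-processing of that query, by Blackwell's theorem [7]. The analyst can perform this post-processing, so our upper bounds also hold when the queries are dominating pairs. As in [6], we keep one direction of the neighboring relation. A guarantee in both directions follows by running the filter on the reversed pairs $(Q_t,P_t)$ as well.

## 3 A Laplace Transform Expression of Fully Adaptive Composition

A query $A$ and the Gaussian query of the same cost have profiles whose Laplace transforms agree at one point. We keep the whole integrand of that transform:
$$D_A(y)=2e^{(q-1)y-kv_A}\big(\delta_A(y)-g_{v_A}(y)\big).$$
The next lemma combines the transform and convolution formulas of [6]. We include a direct proof.

**Lemma 3.1 (One round).** *Let $A$ be a query of cost $v$. Then $\int D_A=0$ and $\int yD_A(y)\,dy=\dot v_A$. For all $\tau>0$ and $x\in\mathbb R$,*
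$$\mathbb E_P\,g_\tau(x-L)-g_{\tau+v}(x)=\tfrac12\,e^{k(\tau+v)-(q-1)x}\,(D_A*\varphi_\tau)(x-m\tau). \tag{3}$$

*Proof.* Let $\Delta_A=\delta_A-g_0$. Since $\mathbb E_Qe^L=1$, the value $\Delta_A(y)$ is the $Q$-expectation of $|e^L-e^y|$ on the event that $y$ lies between $0$ and $L$. By Fubini's theorem,
$$\int F(y)\Delta_A(y)\,dy=\mathbb E_Q\int_0^LF(y)\,(e^L-e^y)\,dy . \tag{4}$$
If $F(y)=e^yf''(e^y)$ for a smooth convex $f$, Taylor's formula shows that the right side equals $\mathbb E_Qf(e^L)-f(1)$.

Taking $f(r)=r^q$ gives
$$2\int e^{(q-1)y}\Delta_A(y)\,dy=\frac{e^{kv_A}-1}{k}. \tag{5}$$
Subtracting (5) for $G_v$ gives $\int D_A=0$. Differentiating the same difference in the order, with $G_v$ held fixed, gives $\int yD_A=\dot v_A$.

Now take $f(r)=r\,g_\tau(x-\log r)$. By (2), $e^yf''(e^y)=\varphi_\tau(x-y-\tau/2)$, and hence
$$\mathbb E_P\,g_\tau(x-L)-g_\tau(x)=\int\Delta_A(y)\,\varphi_\tau(x-y-\tau/2)\,dy .$$
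For the query $G_v$, the first term equals $g_{\tau+v}(x)$. Subtract the two identities and use the last equality in (2). ∎

Fix an interaction, a threshold $\varepsilon$ and an initial budget $\tau_0$. Define
$$\tau_t=\tau_0-\sum_{i\le t}v_i,\qquad W_t=\varepsilon-S_t-m\tau_t,\qquad \xi_t=(D_{A_t}*\varphi_{\tau_t})(W_{t-1}+mv_t).$$
Thus $\tau_t$ is the remaining budget. The variable $W_t$ measures how far the privacy loss lags behind a straight line that reaches $\varepsilon$ when the budget runs out.

Let $\widetilde{\mathbb E}$ denote expectation under the *tilted law*, which has density $\prod_te^{(q-1)L_t-kv_t}$ with respect to the law of the transcript under the first dataset. Each factor has conditional mean one, so this is a probability law.

**Theorem 3.2 (Fully adaptive composition).** *If $\tau_n>0$ almost surely, then*
$$\delta_{\mathcal I}(\varepsilon)\le\mathbb E_P\,g_{\tau_n}(\varepsilon-S_n)=g_{\tau_0}(\varepsilon)+\tfrac12\,e^{k\tau_0-(q-1)\varepsilon}\;\widetilde{\mathbb E}\sum_{t=1}^n\xi_t . \tag{6}$$

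*Proof.* The inequality holds because $g_\tau$ increases with $\tau$. For the equality, condition on the past and apply (3) with $x=\varepsilon-S_{t-1}$ and $\tau=\tau_t$:
$$\mathbb E_P\big[g_{\tau_t}(\varepsilon-S_t)-g_{\tau_{t-1}}(\varepsilon-S_{t-1})\big]=\tfrac12\,\mathbb E_P\big[e^{k\tau_{t-1}-(q-1)(\varepsilon-S_{t-1})}\,\xi_t\big].$$
The exponential is $e^{k\tau_0-(q-1)\varepsilon}$ times the tilted density of the first $t-1$ rounds. Sum over $t$. ∎

A uniform bound on $\xi_t$ already gives a filter. Put
$$J_A(y)=\int_y^\infty D_A(u)\,du,\qquad d_A=\int|J_A(y)|\,dy .$$

**Theorem 3.3 (Explicit filter).** *Fix $q>1$, $\mu>0$ and $b\ge0$. Consider the filter that accepts $A_t$ if*
$$\tau_t=\mu^2-\sum_{i\le t}v_i>0\qquad\text{and}\qquad\sum_{i\le t}\frac{d_{A_i}}{\tau_i}\le b .$$
*Every interaction with this filter satisfies*
$$\forall\varepsilon\in\mathbb R:\quad\delta_{\mathcal I}(\varepsilon)\le g_{\mu^2}(\varepsilon)+\frac{b}{\sqrt{8\pi e}}\;e^{(q-1)(q\mu^2/2-\varepsilon)} . \tag{7}$$

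*Proof.* Since $\int D_A=0$, integration by parts gives $D_A*\varphi_\tau=-J_A*\varphi_\tau'$. Also $\sup|\varphi'_\tau|=1/(\tau\sqrt{2\pi e})$. Hence $\sum_t|\xi_t|\le b/\sqrt{2\pi e}$ on every path, and (7) follows from (6). ∎

Gaussian queries have $d_A=0$, so the case $b=0$ recovers the Gaussian filter of [13, 18].

**Case study.** Consider a DP-SGD step with Poisson sampling rate $p$. Let $a$ bound the ratio of the record's clipped gradient norm to the standard deviation of the noise. For removal of the record, the step is dominated by
$$A_{p,a}=\big((1-p)\,\mathcal N(0,1)+p\,\mathcal N(a,1),\ \mathcal N(0,1)\big),$$
and for addition it is dominated by the reversed pair [22]. For these queries, the filter needs only the Rényi curve and its slope.

**Lemma 3.4.** *If $A$ is $A_{p,a}$ or its reverse, then $d_A=|\dot v_A|$.*

The proof is in Appendix A.1. As an illustration with rounded values, take $p=0.01$, $a=1$ and $q=4$. Then $v_A\approx1.8158\cdot10^{-4}$ and $d_A\approx0.0302\,v_A$, and both numbers are smaller for the reversed pair. With $\mu^2=1.835$ and $b=0.14$, the filter accepts $10^4$ such steps, and (7) gives $\varepsilon=6.43$ at $\delta=10^{-5}$.

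For the same steps, the Rényi filter with the conversion of [5] gives $\varepsilon\approx6.71$ at its best order. A single Gaussian query of the same total cost already has $\varepsilon\approx6.21$. The explicit filter therefore removes more than half of the gap.

## 4 The Exact Price of Full Adaptivity

For small queries, the sum $\sum_t d_{A_t}/\tau_t$ contains a logarithmic factor. It appears because Theorem 3.3 allows $W_t$ to stay at its worst position in every round. We now remove this factor and find the exact constant.

**Definition 4.1 (Size and skew).** Let $\omega=\max\{1,e^{qL}\}$. A query is *$s$-small* at order $q$ if
$$\mathbb E_Q[L^4\omega]\le s^2\,\mathbb E_Q[L^2\omega].$$
The *skew* of a nontrivial query is $\theta_A=\mathbb E_QL^3/\mathbb E_QL^2$. A trivial query has skew $0$.

A query with $|L|\le s$ is $s$-small at every order. The definition also allows unbounded losses, such as that of $A_{p,a}$.

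Let $\varepsilon,\mu>0$ satisfy $\varepsilon>\mu^2/2$. Define
$$z=\frac\varepsilon\mu-\frac\mu2,\qquad q=1+\frac z\mu,\qquad\kappa=s\,(1+z)\Big(q+\frac1\mu\Big). \tag{8}$$
This $q$ is the saddle-point order: it satisfies $m\mu^2=\varepsilon$ and $k\mu^2-(q-1)\varepsilon=-z^2/2$.

**Theorem 4.1 (Price of full adaptivity).** *Let $\mathcal A$ be a nonempty family of nontrivial queries that are $s$-small at the order $q$ in (8). Let $\theta_+$ and $\theta_-$ be the supremum and infimum of their skews. Consider either of the following filters:*

- *the natural filter with budget $(\varepsilon,g_{\mu^2}(\varepsilon))$;*
- *the Rényi filter of order $q$ with budget $\mu^2$.*

*Let $\mu^\star$ be the supremum of the Gaussian parameter at $\varepsilon$ over all interactions with that filter that use queries from $\mathcal A$. Then*
$$\Big|\,\mu^\star-\mu-\frac{\sqrt{2\pi}}{24}\,(\theta_+-\theta_-)\Big|\le s\,h(\kappa),$$
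*where $h$ is a universal function with $h(\kappa)\to0$ as $\kappa\to0$.*

For $\varepsilon$ of constant order and small $\delta=g_{\mu^2}(\varepsilon)$, the parameter $\kappa$ has order $(s/\mu)\log(1/\delta)$. In particular, $\delta$ may be far smaller than $s$. The lower bound applies to every filter that accepts all sequences accepted by the natural filter, since the same analyst can be used against it.

### 4.1 Controlling the Last Rounds

We first collect the moment estimates. They hold at any order $q>1$ and are proved in Appendix A.2.

**Lemma 4.2.** *Let $A$ be $s$-small with $qs\le c$. Write $v=v_A$ and $X=mv-L$. Then:*

1. *$v\le2s^2$ and $|\theta_A|\le2s$.*
2. *$\int|y|^j|D_A(y)|\,dy\le Cs^jv$ for $j=1,2$.*
3. *$\dot v_A=v\,\big(\theta_A/3+O(qs^2)\big)$.*
4. *Under the tilted law, $\widetilde{\mathbb E}X=O(ksv)$, $\widetilde{\mathbb E}X^2=v(1+O(qs))$, and $\widetilde{\mathbb E}|X|^j\le Cs^{j-2}v$ for $j=3,4$.*

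The variable $X$ is the increment of $W$. Under the tilted law, $W$ therefore resembles a Brownian motion whose clock is the spent budget. The next lemma shows that the analyst cannot hold it near zero while the budget runs out. Let
$$\Psi(\tau,w)=\Big(1+\frac{w^2}\tau\Big)^{-1/2}\in(0,1].$$
The function $1/\Psi$ is Lipschitz in $w$ with constant $\tau^{-1/2}$, so
$$\Psi(\tau,w+x)\le\Psi(\tau,w)\,\big(1+|x|/\sqrt\tau\big). \tag{9}$$

**Lemma 4.3.** *There are absolute constants $c_0>0$ and $C_0\ge2$ with the following property. Suppose that all queries are $s$-small, that $s(q+k\sqrt{\tau_0})\le c_0$, and that $\tau_n\ge C_0s^2$. Then every stopping time $N\le n$ satisfies*
$$\widetilde{\mathbb E}\sum_{t>N}|\xi_t|+s\,\widetilde{\mathbb E}\,\Psi(\tau_n,W_n)\le Cs\,\widetilde{\mathbb E}\,\Psi(\tau_N,W_N).$$

*Proof.* Write $y=w/\sqrt\tau$. Direct differentiation gives
$$\partial_\tau\Psi-\tfrac12\partial_w^2\Psi=\frac{\Psi^5}{2\tau}\,(y^4-y^2+1)\ge\frac{\Psi}{8\tau}, \tag{10}$$
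because $4(y^4-y^2+1)-(1+y^2)^2=3(y^2-1)^2$. It also gives
$$|\partial_w^j\Psi|\le C\Psi\tau^{-j/2}\ \ (j\le3),\qquad0\le\partial_\tau\Psi\le\frac\Psi{2\tau},\qquad|\partial_\tau^2\Psi|\le\frac{C\Psi}{\tau^{2}} .$$

Condition on the past before round $t$. Put $\tau=\tau_t$, $w=W_{t-1}$, $v=v_t$ and $\Psi=\Psi(\tau,w)$. We expand $\Psi(\tau,w+X)$ to second order in $X$. By (9) and Lemma 4.2, the expected remainder is at most
$$C\Psi\tau^{-3/2}\Big(\widetilde{\mathbb E}|X|^3+\widetilde{\mathbb E}X^4/\sqrt\tau\Big)\le Csv\,\Psi\tau^{-3/2}.$$
We expand $\Psi(\tau+v,w)$ to first order in $v$. Since $v\le2s^2\le\tau$, the remainder is $O(s^2v\Psi\tau^{-2})$. Inserting the first two moments of $X$, we obtain
$$\Psi(\tau+v,w)-\widetilde{\mathbb E}\,\Psi(\tau,w+X)=v\big(\partial_\tau\Psi-\tfrac12\partial_w^2\Psi\big)+\frac{v\Psi}\tau\,O\Big(ks\sqrt\tau+qs+\frac s{\sqrt\tau}\Big).$$
By (10), the right side is at least $v\Psi/(16\tau)$ when $c_0$ is small and $C_0$ is large. Summing over $t>N$ gives
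$$\widetilde{\mathbb E}\,\Psi(\tau_n,W_n)+\frac1{16}\,\widetilde{\mathbb E}\sum_{t>N}\frac{v_t\,\Psi(\tau_t,W_{t-1})}{\tau_t}\le\widetilde{\mathbb E}\,\Psi(\tau_N,W_N). \tag{11}$$

It remains to bound $\xi_t$. Since $\int D_{A_t}=0$,
$$\xi_t=\int D_{A_t}(x)\,\big[\varphi_\tau(w+mv-x)-\varphi_\tau(w+mv)\big]\,dx .$$
We have $|\varphi_\tau'(u)|\le C\Psi(\tau,u)/\tau$ and $mv\le C\sqrt\tau$. By (9), the bracket is at most $C|x|(1+|x|/\sqrt\tau)\Psi/\tau$ in absolute value. Part 2 of Lemma 4.2 now gives $|\xi_t|\le Csv\Psi/\tau$, and (11) finishes the proof. ∎

The lemma already bounds the whole profile of the Rényi filter, at any order.

**Corollary 4.4.** *Suppose that $s(q+k\mu)\le c$. Every interaction of $s$-small queries with the Rényi filter of order $q$ and budget $\mu^2$ satisfies*
$$\forall\varepsilon\in\mathbb R:\quad\delta_{\mathcal I}(\varepsilon)\le g_{\mu^2}(\varepsilon)+Cs\,e^{(q-1)(q\mu^2/2-\varepsilon)} .$$

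*Proof.* Apply (6) with $\tau_0=\mu^2+C_0s^2$ and Lemma 4.3 with $N=0$. Since $ks^2\le c^2$, we have $e^{k\tau_0}\le Ce^{k\mu^2}$. By (2), $g_{\tau_0}(\varepsilon)-g_{\mu^2}(\varepsilon)\le(\sqrt{\tau_0}-\mu)\,e^{k\tau_0-(q-1)\varepsilon}$. Finally, $\sqrt{\tau_0}-\mu\le\sqrt{C_0}\,s$. ∎

### 4.2 The Worst-Case Analyst

We return to the parameters (8). It suffices to prove Theorem 4.1 along an arbitrary sequence of instances $(\varepsilon,\mu,s,\mathcal A)$ with $\kappa\to0$. All limits below refer to such a sequence. Note that $qs$, $ks\mu$ and $s/\mu$ are each at most $\kappa$. Write
$$\Gamma=\frac{\sqrt{2\pi}}{24}\,(\theta_+-\theta_-).$$

We say that an interaction *exhausts* $\nu$ if $\nu^2-2s^2\le\sum_tv_t\le\nu^2$ almost surely. Any interaction of total cost at most $\nu^2$ can be extended to one that exhausts $\nu$, by repeating a fixed member of $\mathcal A$.

**Lemma 4.5.** *Let $|\nu-\mu|\le s$. Let $\mathcal I$ use queries from $\mathcal A$ and exhaust $\nu$, and let $\mu_{\mathcal I}$ be its Gaussian parameter at $\varepsilon$.*

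1. *We always have $\mu_{\mathcal I}\le\nu+\Gamma+o(s)$.*
2. *Some such interaction has $\mu_{\mathcal I}=\nu+\Gamma+o(s)$.*
3. *If the queries are fixed in advance, then $\mu_{\mathcal I}=\nu+o(s)$.*

*Proof.* We apply (6) with $\tau_0=\nu^2+C_0s^2$. Then $\tau_0=\mu^2+O(s\mu)$ and $C_0s^2\le\tau_n\le(C_0+2)s^2$, so Lemma 4.3 applies. Moreover,
$$W_0/\mu=O(qs)\to0,\qquad e^{k\tau_0-(q-1)\varepsilon}=(1+o(1))\,e^{-z^2/2}.$$
For $u=\mu+O(s)$ we have $\varepsilon/u-u/2=z+O(qs)$. Since $qs(1+z)\le\kappa$, it follows that
$$\frac{d}{du}\,g_{u^2}(\varepsilon)=(1+o(1))\,\frac{e^{-z^2/2}}{\sqrt{2\pi}} . \tag{12}$$
In particular, $g_{\tau_0}(\varepsilon)=g_{\nu^2}(\varepsilon)+o(s)\,e^{-z^2/2}$.

**Step 1: the limit of $W$.** For $u\in(0,1)$, let $t(u)$ be the first round with $\tau_t<u\mu^2$. Put
$$Z(u)=W_{t(u)-1}/\mu,\qquad\theta(u)=\theta_{A_{t(u)}} .$$
Costs are known one round ahead, so $t(u)-1$ is a stopping time. Consider the increments of $W/\mu$ up to that time, under the tilted law. By Lemma 4.2, on every path their conditional means sum to $O(ks\mu)$, their conditional variances sum to $1-u+o(1)$, and their conditional third absolute moments sum to $O(s/\mu)$.

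The martingale central limit theorem [11, Corollary 3.1] states that a square-integrable martingale array is asymptotically $\mathcal N(0,V)$ if its conditional variances sum to a constant $V$ in the limit and the conditional Lindeberg condition holds. The bound on third moments implies that condition. Therefore, whatever the analyst does,
$$Z(u)\Rightarrow B_u\sim\mathcal N(0,1-u). \tag{13}$$

**Step 2: the last rounds.** Fix $\eta\in(0,1)$ and let $N=t(\eta)-1$. By (13),
$$\widetilde{\mathbb E}\,\Psi(\tau_N,W_N)\to\rho(\eta):=\mathbb E\,\Psi(\eta,B_\eta).$$
By dominated convergence, $\rho(\eta)\to0$ as $\eta\to0$. Lemma 4.3 gives $\widetilde{\mathbb E}\sum_{t>N}|\xi_t|\le Cs\rho(\eta)+o(s)$.

The slack in the inequality of (6) is equally small. To see this, let $r\le\tau$ and $m\sqrt\tau\le1$. By (9),
$$\varphi_r(x-mr)\le r^{-1/2}\,\Psi(\tau,x-mr)\le2r^{-1/2}\,\Psi(\tau,x-m\tau).$$
Integrating (2) over the variance $r\in(0,\tau)$ gives
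$$g_\tau(x)-g_0(x)\le2\sqrt\tau\,e^{k\tau-(q-1)x}\,\Psi(\tau,x-m\tau).$$
Take $\tau=\tau_n$ and $x=\varepsilon-S_n$, pass to the tilted law and apply Lemma 4.3. The slack is at most $e^{-z^2/2}\big(Cs\rho(\eta)+o(s)\big)$.

**Step 3: the earlier rounds.** For $t\le N$ we have $\tau_t\ge\eta\mu^2$. Expand $\varphi_{\tau_t}$ to first order in the definition of $\xi_t$. Using $\int D_A=0$, $\int yD_A=\dot v_A$ and Lemma 4.2, we get
$$\xi_t=-\tfrac13\,v_t\,\theta_{A_t}\,\varphi'_{\tau_t}(W_{t-1})+O_\eta\Big(v_t\Big(\frac{s^2}{\mu^3}+\frac{qs^2}{\mu^2}\Big)\Big).$$
The error terms sum to $O_\eta(\kappa s)$. The main terms form a Riemann sum in $u=\tau/\mu^2$ with mesh at most $2s^2/\mu^2$, and $\varphi'_{u\mu^2}(\mu x)=\mu^{-2}\varphi_u'(x)$. Combining this with Step 2 yields
$$e^{z^2/2}\big(\delta_{\mathcal I}(\varepsilon)-g_{\nu^2}(\varepsilon)\big)=-\frac16\int_\eta^1\widetilde{\mathbb E}\big[\theta(u)\,\varphi_u'(Z(u))\big]\,du+O(s\rho(\eta))+o(s). \tag{14}$$

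**Step 4: optimization.** With $\bar\theta=(\theta_++\theta_-)/2$, we have
$$-\theta(u)\,\varphi'_u(Z(u))\le-\bar\theta\,\varphi_u'(Z(u))+\frac{\theta_+-\theta_-}2\,\big|\varphi_u'(Z(u))\big| . \tag{15}$$
Equality holds if the skew is $\theta_+$ when $Z(u)>0$ and $\theta_-$ otherwise.

By symmetry, $\mathbb E\,\varphi'_u(B_u)=0$. The identity $\varphi_u\varphi_{1-u}=\varphi_{u(1-u)}/\sqrt{2\pi}$ gives
$$\int_0^1\mathbb E\,|\varphi_u'(B_u)|\,du=\frac1\pi\int_0^1\sqrt{\frac{1-u}u}\;du=\frac12 .$$
Insert (15) into (14), pass to the limit by (13) and bounded convergence, and then let $\eta\to0$. The result is
$$\delta_{\mathcal I}(\varepsilon)\le g_{\nu^2}(\varepsilon)+e^{-z^2/2}\Big(\frac{\theta_+-\theta_-}{24}+o(s)\Big).$$
Part 1 follows from (12).

For part 2, choose $A_\pm\in\mathcal A$ with skews $\theta_\pm+o(s)$. The analyst asks $A_+$ when $W_{t-1}>0$ and $A_-$ otherwise, and stops just before the total cost would exceed $\nu^2$. This interaction exhausts $\nu$ in a bounded number of rounds, and it makes (15) an equality up to $o(s)$.

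For part 3, the function $\theta(u)$ is deterministic and bounded by $2s$, while $\widetilde{\mathbb E}\,\varphi_u'(Z(u))\to0$. The integral in (14) is therefore $o(s)$, and we conclude in the same way. ∎

*Proof of Theorem 4.1.* For the Rényi filter, extend the interaction so that it exhausts $\mu$, and apply parts 1 and 2 of Lemma 4.5.

For the natural filter, fix $\alpha\in(0,1)$. We claim that, once $\kappa$ is small, every fixed sequence of queries from $\mathcal A$ satisfies
$$\sum_tv_t\le(\mu-\alpha s)^2\ \Longrightarrow\ \text{the sequence is accepted}\ \Longrightarrow\ \sum_tv_t\le(\mu+\alpha s)^2 . \tag{16}$$
Lemma 4.5 allows an arbitrary interaction in each instance, so its error terms are uniform over the sequences of queries.

A sequence of cost at most $(\mu-\alpha s)^2$ extends to one that exhausts $\mu-\alpha s$. By part 3, the extension has Gaussian parameter below $\mu$, and so do all its prefixes. A sequence of cost above $(\mu+\alpha s)^2$ has a prefix that exhausts $\mu+\alpha s$. By part 3, this prefix has Gaussian parameter above $\mu$ and is rejected. This proves (16).

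The second implication, applied on every path, and part 1 give $\mu^\star\le\mu+\alpha s+\Gamma+o(s)$. The first implication and part 2 give $\mu^\star\ge\mu-\alpha s+\Gamma+o(s)$. Let $\alpha\to0$. ∎

The worst analyst thus follows a simple rule. It asks the most right-skewed query while the privacy loss is behind schedule, and the least right-skewed query while the loss is ahead.

## 5 Asymmetry and Subsampling

A query is *symmetric* if $L$ under $P$ has the same law as $-L$ under $Q$. Equivalently, reversing the pair leaves its profile unchanged. Randomized response and the Laplace and Gaussian mechanisms are symmetric.

**Corollary 5.1.** *In the setting of Theorem 4.1, the following hold as $\kappa\to0$.*

1. *If every query in $\mathcal A$ is symmetric, then $\mu^\star=\mu+o(s)$.*
2. *If $\mathcal A$ consists of all nontrivial queries with $|L|\le s$, then $\mu^\star=\mu+\big(\frac{\sqrt{2\pi}}{12}+o(1)\big)s$.*

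*Proof.* Symmetry gives $2\,\mathbb E_QL^3=\mathbb E_Q[L^3(1-e^L)]$, which is at most $\mathbb E_Q[L^4\omega]$ in absolute value. By (18) in the appendix, $\theta_A=O(s^2)$. This is $o(s)$ because $s\le\kappa$.

If $|L|\le s$, then $|\theta_A|\le s$. Two-point losses that equal $s$, or $-s$, with vanishing probability approach the two extremes. Hence $\theta_+-\theta_-=2s$. ∎

Subsampling makes a query asymmetric, and it does incur a first-order price.

**Theorem 5.2 (DP-SGD).** *Fix $\mu>0$, $\varepsilon>\mu^2/2$ and $\sigma>0$, and let $\chi=e^{1/\sigma^2}-1$. Allow the analyst to choose any query $A_{p',a}$ with $0<p'\le p$ and $0<a\le1/\sigma$. As $p\to0$, both filters of Theorem 4.1 satisfy*
$$\mu^\star=\mu+\frac{\sqrt{2\pi}}{24}\,\chi(\chi+3)\,p+o(p).$$
*The same holds if only one of $p'$ and $a$ may vary and the other is fixed at its maximum. It also holds if the filter and the guarantee cover both addition and removal.*

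*Let $T$ be the number of steps $A_{p,1/\sigma}$ that the natural filter accepts. Let $T^\star$ be the least number of such steps whose composition has Gaussian parameter at least $\mu^\star$ at $\varepsilon$. Then*
$$T^\star-T=\Big(\frac{\sqrt{2\pi}}{12}+o(1)\Big)(\chi+3)\sqrt{\chi T}.$$

The proof is in Appendix A.3. For $\sigma=1$, the leading term is about $1.29\sqrt T$ steps. The case where only $a$ varies describes individual accounting, in which each record is charged according to its own gradient norms.

## 6 Conclusion

For small queries, exact accounting under full adaptivity errs by an amount that is determined by the range of the skews. A Rényi filter at the saddle-point order attains the best possible guarantee to this precision. For DP-SGD, the price is of order $\sqrt T$ steps out of $T$.

Two limitations remain. The sharp law does not cover budgets that a few large queries can exhaust, and we have not made its error term $h(\kappa)$ explicit. Theorem 3.3 is explicit and applies to queries of any size, but its overhead exceeds the optimal order by a logarithmic factor.

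## A Appendix

### A.1 Deferred Proofs for Section 3

*Proof of Lemma 3.4.* We count sign changes, as in [12]. Let $A=A_{p,a}$ and let $v>0$ be arbitrary. The losses of $A$ and $G_v$ at an output $x$ are
$$\ell_A(x)=\log\big(1-p+pe^{ax-a^2/2}\big),\qquad\ell_G(x)=\sqrt v\,x-v/2 .$$
Both are increasing. Their difference is convex, so $\{\ell_A\le\ell_G\}$ is an interval. With $Q=\mathcal N(0,1)$, we have
$$(\delta_A-g_v)'(y)=-e^y\big[Q(\ell_A>y)-Q(\ell_G>y)\big].$$
The bracket has the sign of $\ell_A-\ell_G$ at the point $\ell_G^{-1}(y)$. Hence $\delta_A-g_v$ first decreases, then increases and then decreases, where a phase may be empty. It vanishes at $\pm\infty$, so it is nonpositive up to some point and nonnegative afterwards.

For the reversed pair, the corresponding difference is $e^y(\delta_A-g_v)(-y)$, which also changes sign at most once.

In both cases, $D_A$ has integral zero and at most one sign change. Therefore $J_A$ has constant sign, and $d_A=|\int J_A|=|\int yD_A|=|\dot v_A|$. ∎

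### A.2 Deferred Proofs for Section 4

*Proof of Lemma 4.2.* Let $M_j=\mathbb E_Q[|L|^j\omega]$. We repeatedly use the following fact:
$$\omega\,(1-q|L|)\le e^\zeta\le\omega\qquad\text{for every }\zeta\text{ between }0\text{ and }qL. \tag{17}$$
By assumption, $M_4\le s^2M_2$. The Cauchy–Schwarz inequality then gives $M_3\le sM_2$, $M_2\le s^2M_0$ and $M_1\le sM_0$. Taking $\zeta=0$ in (17) gives $M_0\le1+qsM_0$. Thus $M_0\le2$ and $M_2\le2s^2$.

Let $y$ lie between $0$ and $L$. By the mean value theorem, $e^{(q-1)y}(e^L-e^y)=(L-y)e^\zeta$ for some $\zeta$ between $0$ and $qL$. Write $H_A(y)=2e^{(q-1)y}\Delta_A(y)$. From (4) and (17),
$$\int|y|^jH_A\le M_{j+2},\qquad\int H_A=M_2+O(qM_3),\qquad\int yH_A=\tfrac13\,\mathbb E_QL^3+O(qM_4).$$
These three estimates hold for every query.

By (5), $v\le(e^{kv}-1)/k\le M_2\le2s^2$, and so $kv\le q^2s^2$. Using (5) and (17) again, we find that
$$v,\qquad\mathbb E_QL^2\qquad\text{and}\qquad\widetilde{\mathbb E}L^2=e^{-kv}\,\mathbb E_Q[L^2e^{qL}]\qquad\text{all equal }M_2\,(1+O(qs)). \tag{18}$$
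Since $|\mathbb E_QL^3|\le M_3\le sM_2$, this proves part 1.

The loss of $G_v$ has law $\mathcal N(-v/2,v)$ under $Q$, and $q^2v\le1$. Its weighted moments are therefore $O(v^{j/2})$ for $j\le4$, and its unweighted third moment is $O(v^2)$. Hence
$$\int|y|^jH_{G_v}\le Cs^jv\quad(j=1,2),\qquad\int yH_{G_v}=O(qs^2v).$$
Since $D_A=e^{-kv}(H_A-H_{G_v})$, part 2 follows. We also obtain
$$\dot v_A=\int yD_A=\tfrac13\,\mathbb E_QL^3+O(qs^2v).$$
Together with (18) and $|\theta_A|\le2s$, this gives part 3.

Differentiating $kv_A=\log\mathbb E_Qe^{qL}$ in $q$ gives $\widetilde{\mathbb E}L=mv+k\dot v_A$. Thus $\widetilde{\mathbb E}X=-k\dot v_A=O(ksv)$. The remaining claims of part 4 follow from (18), from $\widetilde{\mathbb E}|L|^j\le M_j$, and from $mv=O(qs\sqrt v)$. ∎

### A.3 Deferred Proofs for Section 5

*Proof of Theorem 5.2.* In this proof, constants may depend on $\varepsilon$, $\mu$ and $\sigma$.

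**Size and skew.** Under $Q$, the loss of $A_{p',a}$ is $L=\log(1+p'Y)$, where $Y=e^{aU-a^2/2}-1$ and $U\sim\mathcal N(0,1)$. For $p'\le1/2$ we have
$$|L|\le2p'|Y|,\qquad|L-p'Y|\le p'^2Y^2,\qquad\omega\le(1+|Y|)^q .$$
Uniformly in $a\le1/\sigma$, we have $\mathbb E|Y|^j=O(a^j)$ for each fixed $j$. With $\chi_a=e^{a^2}-1\ge a^2$, the lognormal moments give $\mathbb EY^2=\chi_a$ and $\mathbb EY^3=\chi_a^2(\chi_a+3)$. It follows that
$$\mathbb E_QL^2=p'^2\chi_a\,(1+O(p)),\qquad\mathbb E_Q[L^4\omega]=O(p'^4a^4),\qquad\theta_{A_{p',a}}=p'\chi_a(\chi_a+3)+O(p^2).$$
All these queries are therefore $s$-small, with $s$ a fixed multiple of $p$, and $\kappa\to0$. Moreover, $\theta_+-\theta_-=p\chi(\chi+3)+O(p^2)$. This remains true when only one parameter varies, because the leading term of the skew vanishes as either parameter tends to zero. Theorem 4.1 gives the formula for $\mu^\star$.

**Both directions.** A reversed pair has loss $-L$, reference measure $(1+p'Y)\,Q$ and weight at most $2^q$. The same estimates show that it is $O(p)$-small, with skew $-\theta_{A_{p',a}}+O(p^2)$. The range of the skews thus has the same length to first order, and the upper bound holds in both directions.

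For the lower bound, we use the theorem of Mironov, Talwar and Zhang [14]: the pair $(P,Q)=A_{p',a}$ satisfies $\mathrm R_q(Q\Vert P)\le\mathrm R_q(P\Vert Q)$ for all $q>1$. Reversing the worst analyst's queries therefore does not increase their total cost. They pass the reversed Rényi filter, and by (16) for the reversed family they also pass the reversed natural filter.

**Counting steps.** Let $v=p^2\chi\,(1+O(p))$ be the cost of $A_{p,1/\sigma}$. By part 3 of Lemma 4.5, a run of $j$ such steps has Gaussian parameter $\sqrt{jv}+o(p)$ whenever $|\sqrt{jv}-\mu|\le s$. This parameter is nondecreasing in $j$, and $\Gamma<s/2$ by Lemma 4.2. Hence $\sqrt{Tv}=\mu+o(p)$ and $\sqrt{T^\star v}=\mu+\Gamma+o(p)$. Consequently,
$$T^\star-T=(1+o(1))\,\frac{2\Gamma\sqrt T}{\sqrt v}=\Big(\frac{\sqrt{2\pi}}{12}+o(1)\Big)(\chi+3)\sqrt{\chi T}.\qquad∎$$
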